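# The uniform CLT on a countable space without the Borisov–Durst condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distributions π on a countable set that are marginals of some strongly mixing stationary sequence satisfying the uniform CLT over all subsets. For decreasing π the condition is $k^2\pi(k)\to0$. Independent sequences and Markov chains need $\sum\pi(k)^{1/2}<\infty$.

We also find the exact condition when the maximal correlations are required to be $O((\log n)^{-\theta})$, for each positive $\theta\ne1$. The results cover the functions dominated by an integrable envelope $F\ge1$.

## 1 Introduction

Fix a probability π on $S=\{1,2,\dots\}$ with $\pi(1)\ge\pi(2)\ge\dots>0$, and a function $F\ge1$ with $\pi(F)<\infty$. The class $\mathcal F=\{f:|f|\le F\}$ contains every indicator. For a strictly stationary sequence $\{X_t\}$ with marginal π, put
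$$S_n(f)=\sum_{t=1}^n\big(f(X_t)-\pi(f)\big).$$
The *uniform CLT* means that $n^{-1/2}S_n$ converges in law in $l^\infty(\mathcal F)$ to a Gaussian process $G$. For $F\equiv1$ this is equivalent to the uniform CLT over all subsets of $S$.

For independent observations the uniform CLT is equivalent to
$$\sum_kF(k)\pi(k)^{1/2}<\infty.\tag{1}$$
The case $F\equiv1$ is the Borisov–Durst theorem [7]. Levental [16] gave the corresponding criterion for Markov chains. Tsai [18] extended it to general $F$ and to regenerative processes with square integrable cycle lengths. These criteria imply (1). For mixing sequences there are sufficient conditions, such as those of [5, 6], which also strengthen the independent one.

We ask whether dependence can help. For which marginals does *some* mixing sequence satisfy the uniform CLT?

For σ-fields $\mathcal A,\mathcal B$, let
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|,\qquad \rho(\mathcal A,\mathcal B)=\sup_{f\in L^2(\mathcal A),\,g\in L^2(\mathcal B)}\operatorname{Corr}(f,g).$$
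Write $\alpha_n,\rho_n$ for their values at $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge n)$. Since $4\alpha_n\le\rho_n$, ρ-mixing implies strong mixing [3]. Divide the series (1) into the pieces
$$a_j=\sum_{k\in B_j}F(k)\pi(k)^{1/2},\qquad B_j=\{k:2^{-j-1}<\pi(k)\le2^{-j}\}.$$
Theorem 2.8 gives the following answer.

| Requirement on the stationary sequence | One with marginal π satisfies the uniform CLT if and only if |
|---|---|
| none, or $\alpha_n\to0$, or $\rho_n\to0$ | $a_j\to0$ |
| $\rho_n=O((\log n)^{-\theta})$, $0<\theta<1$ | $\sum_{j\le i\le j+j^\theta}a_i\to0$ |
| $\rho_n$ or $\alpha_n$ is $O((\log n)^{-\theta})$, $\theta>1$ | $\sum_j a_j<\infty$ |

For $F\equiv1$, the condition $a_j\to0$ says that $k^2\pi(k)\to0$. In our examples the limit $G$ is nondegenerate on every nonempty proper subset of $S$.

Without mixing, a deterministic schedule keeps all counts close to their means [17]. The difficulty is to suppress the fluctuations of infinitely many rare states while preserving mixing. We do this with a point process that has sublinear variance (it is hyperuniform, see [15]) and arbitrarily small maximal correlation between past and future.

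The rate $\sum\rho_n/n<\infty$ is known from Ibragimov's scalar CLT [12]. Bradley [2] proved its sharpness there by combining independent ρ-mixing components, a device we also use. Our point process uses fractional differencing [10] and the Helson–Szegő argument [9]. The necessity proof for $\alpha_n$ adapts the projection proof of Stam's inequality [13]; for earlier bounds on concentration functions under mixing, see [8].

The last section compares our conditions with the Markov chain and mixing results and gives two examples.

## 2 Main Results

Write $S_n(k)=S_n(1_{\{k\}})$. The map $\xi\mapsto\big(\sum_kf(k)\xi_k/F(k)\big)_{f\in\mathcal F}$ embeds $l^1$ isometrically in $l^\infty(\mathcal F)$. Hence the uniform CLT holds exactly when finitely many of the $n^{-1/2}S_n(k)$ are always jointly asymptotically normal and
$$\lim_{m\to\infty}\sup_nP\Big(n^{-1/2}\sum_{k\ge m}F(k)|S_n(k)|>\delta\Big)=0\quad\text{for all }\delta>0.\tag{2}$$

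We use three standard facts.

* If the σ-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then $\rho(\bigvee\mathcal A_i,\bigvee\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$ (Csáki–Fischer [4]).
* For a bounded stationary sequence with $\sum\alpha_n<\infty$, the centered sums divided by $\sqrt n$ have variances converging to some $\sigma^2\ge0$, and laws converging to $N(0,\sigma^2)$ (Ibragimov [11]).
* If $\rho(\sigma(Y_s,s\le t),\sigma(Y_s,s>t))\le r$ for all $t$, repeated halving gives
$$\operatorname{Var}\sum_{t=1}^mY_t\le(1+r)^{\lceil\log_2m\rceil}\sum_{t=1}^m\operatorname{Var}Y_t\le2m^{2r}\sum_{t=1}^m\operatorname{Var}Y_t.\tag{3}$$

**Definition 2.1.** The sequence $(a_j)$ is *negligible relative to* $(r_j)$ if $\sum_{j\in\Delta}a_j\to0$ along every sequence of finite integer intervals Δ for which $\min\Delta\to\infty$ and $\sum_{j\in\Delta}r_j$ stays bounded.

**Theorem 2.2.** *Let $\varepsilon_j\downarrow0$, with $\varepsilon_j\ge j^{-\theta}$ for some $\theta<1$ and all large $j$. Suppose $(a_j)$ is negligible relative to $(\varepsilon_j)$. Then some stationary sequence with marginal π satisfies the uniform CLT and has $\rho_{8^j}=O(\varepsilon_j)$. Moreover, $\operatorname{Var}G(f)>0$ for every bounded nonconstant $f\in\mathcal F$.*

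**Proof of Theorem 2.2.** We first construct the visits to one rare state. Constants in the next two lemmas are absolute, and ε is smaller than a suitable absolute constant.

**Lemma 2.3.** *There is a stationary point process Π on ℝ, of intensity one, with the following properties, where $\Pi(t)$ counts its points in $(0,t]$.*

(i) $E[\Pi(t)(\Pi(t)-1)]\le2t^2$.

(ii) *Its restrictions to $(-\infty,0]$ and $(0,\infty)$ have maximal correlation at most $C\varepsilon$.*

(iii) $\operatorname{Var}\Pi(t)\le Ct^{1-2\varepsilon}$ *for all $t>0$.*

*Proof. Step 1: Poisson blocks.* A block is an interval of length $L$ carrying $N$ points. Its *defect* is $D=\varepsilon(L-N)$. Let $Q$ be the law under which $L$ is exponential with mean $\varepsilon^{-2}$ and the points are Poisson of rate one. Let ν be the density of $D$ under $Q$.

Let $Y(t)$ be $t$ minus a unit Poisson process. The roots of $e^{-r}-1+r=\varepsilon^2$ are $\varepsilon\lambda_+$ and $-\varepsilon\lambda_-$, where $\lambda_\pm=\sqrt2+O(\varepsilon)$. For either root, $e^{rY(t)-\varepsilon^2t}$ is a martingale.

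Between jumps $Y$ has unit speed. By the strong Markov property, the density of $Y(L)$ at $y$ is therefore proportional to the probability of hitting $y$ before time $L$. For $y>0$, optional stopping gives $e^{-\varepsilon\lambda_+y}$. For $y<0$, the process must first pass below $y$, with overshoot at most one, and then climb back. This gives $e^{\varepsilon\lambda_-y+O(\varepsilon)}$. Thus, uniformly,
$$\nu=e^{O(\varepsilon)}q,\qquad q(x)\propto\exp\{-\lambda_+(x-x_0)^+-\lambda_-(x-x_0)^-\},\tag{4}$$
where $x_0=O(\varepsilon)$ is chosen to give the density $q$ mean zero.

We have $q\le1$. The score $\psi=(\log q)'$ is centered under $q$, is bounded by 2, and is constant on each side of $x_0$. As a Lipschitz image of the Laplace law, $q$ satisfies the Poincaré inequality $\operatorname{Var}h\le CE|\nabla h|^2$. So do its countable powers, with the same constant.

*Step 2: the construction.* Put
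$$w(z)=\frac{\varepsilon^4z}{1-(1-\varepsilon^4)z},\qquad A(z)=(1-w(z))^\varepsilon=1-\sum_{s\ge1}b_sz^s.$$
The function $1-A$ is a convex combination of $w,w^2,\dots$. Hence $0\le b_s\le\varepsilon^4$, $\sum b_s=1$ and $\|b\|_2\le\varepsilon^2$. On the unit circle, $\operatorname{Re}(1-w)\ge0$ and $|1-w|\le\varepsilon^{-4}|1-z|$, so
$$|\arg A|\le2\varepsilon,\qquad |A(z)|\le C|1-z|^\varepsilon.\tag{5}$$

Let $Z_i$, $i\in\mathbb Z$, be independent with density $q$, and set
$$u_i=\sum_{s\ge1}b_sZ_{i-s},\qquad D_i=Z_i-u_i.$$
Since $Ee^{tZ_0}\le e^{Ct^2}$ for $|t|\le1$,
$$E\exp(\varepsilon^{-2}|u_i|)\le C.\tag{6}$$
Given the $Z_i$, draw independent blocks with laws $Q(\cdot\mid D=D_i)$. Call the resulting law $P^0$. Given the blocks and the $Z$'s of smaller index, block $i$ has $Q$-density $\varphi_{u_i}(D)$, where
$$\varphi_u(x)=q(x+u)/\nu(x),\qquad \tfrac12e^{-2|u|}\le\varphi_u\le2e^{2|u|}.\tag{7}$$
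In particular, $\mu=E^0L_0\asymp\varepsilon^{-2}$.

Lay the blocks end to end, weight $P^0$ by $L_0/\mu$, and place the origin uniformly in block 0. By Palm inversion the points form a stationary process Π. Its intensity is one because $E^0D_0=0$.

Let $x$ and $y$ be the defects of the left and right pieces of block 0. Write $\zeta=(Z_i)_{i<0}$ and $u=u_0$. A length-biased $Q$-block cut at a uniform point splits into two independent $Q$-blocks. Consequently the law of $(\zeta,x,y)$ is proportional to
$$q^{\otimes\mathbb N}(d\zeta)\,\nu(x)\nu(y)\varphi_u(x+y)\,dx\,dy.\tag{8}$$
Here $Z_0=x+y+u$, while $Z_1,Z_2,\dots$ remain i.i.d. and independent of $(\zeta,x,y)$.

*Step 3: proof of* (i). Condition on the points and block ends up to a given time, and on the $Z_i$ of the completed blocks. By (8), the rest of the current block has $Q$-density $\varphi_u(x+D)/H(x)$, where $H(x)=E_Q\varphi_u(x+D)$. A point lowers the defect by ε, so the stochastic intensity is $H(x-\varepsilon)/H(x)$. By (4) this is at most 2. Thus
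$$E[\Pi(t)(\Pi(t)-1)]\le4\int_0^tE\Pi(s)\,ds=2t^2.$$

*Step 4: proof of* (ii). The two halves of Π are obtained by independent randomizations from $(\zeta,x)$ and from $(y,D_1,D_2,\dots)$. It suffices to bound the maximal correlation of these two families.

The identity $1-\rho=\inf\operatorname{Var}(f-g)/(\operatorname{Var}f+\operatorname{Var}g)$ shows that multiplying a joint law by $e^{O(\varepsilon)}$ changes ρ by $O(\varepsilon)$. We may therefore replace ν by $q$ throughout (8). The law of $(\zeta,x,y,D_1,\dots,D_m)$ becomes proportional to
$$q^{\otimes\mathbb N}(d\zeta)\,q(x)q(y)e^\Lambda\,dx\,dy\,dD_1\cdots dD_m,$$
where
$$\Lambda=V+\sum_{i=1}^m\log q(Z_i),\qquad V=\log\frac{q(x+y+u)}{q(x+y)}.$$
For $i\ge1$ we regard $Z_i$ as defined by $Z_i=D_i+\sum_sb_sZ_{i-s}$.

Change $(Z_i)_{i\le0}$ by a vector $v\in l^2$, keeping $D_1,D_2,\dots$ fixed. Let $Kv$ be the resulting change of $(Z_i)_{i\ge1}$. We claim that
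$$\|Kv\|_2\le8\varepsilon\|v\|_2.\tag{9}$$
Identify sequences with Fourier series, and let $P_+$ project onto the positive indices. By (5), $|1-A/\bar A|\le4\varepsilon$. So the equation
$$v'=P_+[(1-A/\bar A)(v+v')]$$
has a solution with $\|v'\|_2\le8\varepsilon\|v\|_2$. Then $(A/\bar A)(v+v')$ has no coefficients of positive index. Multiplication by $\bar A$ shows the same for $A(v+v')$. This is the recursion defining $Kv$, so $v'=Kv$ and (9) follows.

Let $f$ be a bounded function of $(y,D_1,\dots,D_m)$, and put $h=E(f\mid\zeta,x)$ and $\bar h=E(f\mid x)$. The function Λ is Lipschitz in each coordinate, so we may differentiate under the integral sign.

For a finitely supported direction $v$ in ζ, put $\dot u=\sum_sb_sv_{-s}$. Then $|\dot u|\le\varepsilon^2\|v\|_2$ and
$$\partial_vh=\operatorname{Cov}(f,\partial_v\Lambda\mid\zeta,x),\qquad \partial_v\Lambda=\psi(Z_0)\dot u+\sum_{i=1}^m\psi(Z_i)\,(K(v,\dot u))_i.$$
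Cauchy–Schwarz and (9) give
$$|\nabla_\zeta h|^2\le C\varepsilon^2\operatorname{Var}(f\mid\zeta,x).$$

Given $x$, the law of ζ is $e^Uq^{\otimes\mathbb N}$ with $|\nabla U|\le2\varepsilon^2$. Such a perturbation preserves the Poincaré inequality (compare [1]). Indeed, choose $c$ so that $(h-c)e^{U/2}$ is centered under $q^{\otimes\mathbb N}$, and apply the inequality to that function. This gives
$$E((h-c)^2\mid x)\le CE(|\nabla_\zeta h|^2\mid x)+C\varepsilon^4E((h-c)^2\mid x).$$
Absorbing the last term, we obtain
$$E\operatorname{Var}(h\mid x)\le C\varepsilon^2\operatorname{Var}f.\tag{10}$$

Next, $\bar h'=\operatorname{Cov}(f,\partial_x\Lambda\mid x)$. With $e_0$ the unit vector at index 0,
$$\partial_x\Lambda=\psi(x+y+u)-\psi(x+y)+\sum_{i=1}^m\psi(Z_i)(Ke_0)_i.$$
The first difference vanishes unless $|x+y-x_0|\le|u|$. Since $|V|\le2|u|$ and $q\le1$, (6) bounds the conditional probability of this event by $C\varepsilon^2$. Hence $(\bar h')^2\le C\varepsilon^2\operatorname{Var}(f\mid x)$.

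Again by (6), the density of $x$ lies between two constant multiples of $q$. It therefore satisfies a Poincaré inequality, and $\operatorname{Var}\bar h\le C\varepsilon^2\operatorname{Var}f$. Adding (10) gives $\operatorname{Var}h\le C\varepsilon^2\operatorname{Var}f$. As $m$ varies, these $f$ are dense in $L^2(\sigma(y,D_1,D_2,\dots))$, which proves (ii).

*Step 5: proof of* (iii). For $t\le1$ use (i). For $1\le t\le\varepsilon^{-20}$, parts (i), (ii) and (3) give $\operatorname{Var}\Pi(t)\le Ct^{1+C\varepsilon}$. This suffices because $t^\varepsilon\le C$ in this range.

Now let $t>\varepsilon^{-20}$. Put $n=\lfloor t/\mu\rfloor$, $T_m=\sum_{i=1}^mL_i$ and $\Sigma_m=\sum_{i=1}^mD_i$. Norms below refer to $P^0$. By (6) and (7), $\|L_i+N_i\|_{20}\le C\mu$. Since $\Sigma_m$ is a linear form in the $Z_i$, Parseval's identity and (5) give
$$\|\Sigma_m\|_{20}^2\le C\|\Sigma_m\|_2^2\le C\int_{|z|=1}|1-z|^{2\varepsilon-2}|1-z^m|^2\,|dz|\le Cm^{1-2\varepsilon}.\tag{11}$$

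We also have $\|T_m-m\mu\|_{20}\le C\mu\sqrt m$. To see this, let $\ell(u)=E_Q[L\varphi_u(D)]$, so that $|\ell'|\le2\ell$. The variables $L_i-\ell(u_i)$ are martingale differences. Further, $\ell(u_i)-\mu$ is the sum over $s\ge1$ of
$$E(\ell(u_i)\mid Z_r,\ r\le i-s)-E(\ell(u_i)\mid Z_r,\ r<i-s).$$
For fixed $s$ these are martingale differences in $i$. Resampling $Z_{i-s}$ shows that their $L^{20}$ norms are at most $C\mu b_s$. Apply Burkholder's inequality and sum over $s$.

Summing twentieth moments over $m$, we find a random $R\ge1$ with $\|R\|_{20}\le C$ such that, for all $m\ge0$,
$$|T_m-m\mu|\le R\mu m^{0.6},\qquad|\Sigma_m-\Sigma_n|\le R|m-n|^{0.6},\qquad L_m+N_m\le R\mu(1+m)^{0.1}.$$
Let $m$ be the index of the block containing $t$. Since $|t-T_m|\le L_0+L_m$, we get $|m-n|\le4R(1+m)^{0.6}$. Thus $1+m\le CR^{2.5}n$ and $|m-n|\le CR^{2.5}n^{0.6}$. It follows that
$$|t-\Pi(t)-\varepsilon^{-1}\Sigma_n|\le L_0+N_0+L_m+N_m+\varepsilon^{-1}|\Sigma_m-\Sigma_n|\le C\mu R^{2.5}n^{0.36}.$$
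The weight $L_0/\mu$ is bounded in $L^2(P^0)$. Cauchy–Schwarz and (11) now yield
$$\operatorname{Var}\Pi(t)\le C\varepsilon^{-2}n^{1-2\varepsilon}+C\varepsilon^{-4}t^{0.72}\le Ct^{1-2\varepsilon}.\qquad\square$$

**Lemma 2.4.** *For $0<p\le1/4$ there is a stationary $\{0,1\}$-valued sequence $\{I(t)\}$ with mean $p$ such that*

(i) $\rho_n\le C\varepsilon(1-p^2)^n$;

(ii) $np^5/2\le\operatorname{Var}\sum_{t=1}^nI(t)\le Cnp\,\big((np)^{-2\varepsilon}+p^{2\varepsilon}\big)$;

(iii) $\operatorname{Var}\sum_{t=1}^nc_tI(t)\le Cp^{0.9}\sum_{t=1}^nc_t^2$ *for all real $c_t$.*

*Proof.* Lemma 2.3(i) gives $h-h^2\le P(\Pi(h)>0)\le h$. By continuity, choose $h\in[p,2p]$ making this probability $p$. Let $I^*(t)$ indicate that $((t-1)h,th]$ contains a point. The number of points there differs from $I^*(t)$ by a variable with second moment at most $2h^2$. For small ε, Lemma 2.3 and (3) give
$$\operatorname{Var}\sum_{t=1}^mI^*(t)\le C(mp)^{1-2\varepsilon}+Cm^{1.05}p^2,\qquad \operatorname{Var}\sum_{t=1}^mc_tI^*(t)\le2m^{0.05}p\sum_{t=1}^m c_t^2.\tag{12}$$

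Place a cut between each pair of consecutive integers, independently with probability $p^2$. On the resulting stretches, let $I$ follow independent copies of $I^*$.

Take functions of $(I(t))_{t\le0}$ and of $(I(t))_{t\ge n}$. Their conditional means given the cuts are independent. Their conditional variances do not depend on the cuts between 0 and $n$. Their conditional correlation is zero if there is such a cut, and at most $C\varepsilon$ otherwise. This proves (i).

Given the cuts, each $I(t)$ has mean $p$, so the variances of the stretches add. Let $m_t$ be the size of the stretch containing $t$, intersected with $[1,n]$. Then $Em_t\le2p^{-2}$. Also $m_t\ge\min(n/2,\Gamma)$, where Γ is geometric with mean $p^{-2}$, and $E\Gamma^{-1/2}\le Cp$. By Jensen's inequality,
$$Em_t^{0.05}\le2p^{-0.1},\qquad Em_t^{-2\varepsilon}\le C(n^{-2\varepsilon}+p^{4\varepsilon}).$$
Together with (12), these give both upper bounds. The lower bound follows from $P(m_t=1)\ge p^4$. $\square$

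We now assemble the states. Constants may depend on π, $F$ and $(\varepsilon_j)$. Put $p_k=\pi(k)/\pi\{1,\dots,k\}$, so that $p_1=1$ and $p_k\asymp\pi(k)$. Take independent sequences $I_k$ with means $p_k$. For $k\in B_j$ with $j$ large, use Lemma 2.4 with $\varepsilon=\varepsilon_j$. For the finitely many other $k$, use i.i.d. Bernoulli variables. Since $\sum p_k<\infty$, we can define
$$X_t=\max\{k:I_k(t)=1\}.$$
The marginal is π, because $P(X_t\le k)=\prod_{l>k}(1-p_l)=\pi\{1,\dots,k\}$. The Csáki–Fischer theorem gives
$$\rho_{8^i}\le C\sup_j\varepsilon_j\exp(-8^i4^{-j-1})\le C\max(\varepsilon_i,e^{-2^i})=O(\varepsilon_i).$$

For bounded $f$, reveal $I_2,I_3,\dots$ in turn. This gives the orthogonal expansion
$$S_n(f)=\sum_{l\ge2}\ \sum_{t=1}^nc_l(t)\,(I_l(t)-p_l),\tag{13}$$
where
$$c_l(t)=\pi\{1,\dots,l\}\,\big[f(l)-f(\max\{k<l:I_k(t)=1\})\big].$$
The sequence $c_l$ is independent of $I_l$. Negligibility implies $a_j\to0$. As $F\ge1$, we have $|B_j|\le C2^{j/2}$, and so
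$$\sum_{l>k}p_l^{0.9}\le C2^{-0.4j}\qquad(k\in B_j).\tag{14}$$

Ibragimov's theorem applies to every finite truncation of (13) in $l$. By Lemma 2.4(iii) and (14), the variance of the remainder, divided by $n$, tends to zero uniformly in $n$. Thus $n^{-1/2}S_n(f)$ is asymptotically normal, and linear combinations give joint convergence.

If $f$ is nonconstant, let $l$ be the first index with $f(l)\ne f(1)$. Then $c_l$ is a nonzero constant, so this term of (13) has variance at least $cn$. By orthogonality the limiting variance is positive.

It remains to check (2). For $f=1_{\{k\}}$ we have $c_l=0$ when $l<k$, and $|c_l(t)|\le I_k(t)$ when $l>k$, while $c_k$ is a constant at most one. For $k\in B_j$ with $j$ large, Lemma 2.4 and (14) therefore give
$$ES_n(k)^2\le Cn\pi(k)\big((n\pi(k))^{-2\varepsilon_j}+2^{-2j\varepsilon_j}\big).$$
Let $2^J\le n<2^{J+1}$. We use this bound for $j\le J$, and $E|S_n(k)|\le2n\pi(k)$ for $j>J$. For large $m$,
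$$n^{-1/2}E\sum_{j\ge m}\sum_{k\in B_j}F(k)|S_n(k)|\le C\sum_{m\le j\le J}a_j2^{-\varepsilon_j(J-j)}+C\sum_{j\ge m}a_j2^{-j\varepsilon_j}+C\sup_{j\ge m}a_j.$$
The last two terms tend to zero as $m\to\infty$.

For the first term, partition $[m,J]$ from the right into intervals $\Delta_0,\Delta_1,\dots$ on which $\sum\varepsilon_j$ lies in $[1,2]$, except that the last may have a smaller sum. For $j\in\Delta_r$ we have $\varepsilon_j(J-j)\ge\sum_{j<i\le J}\varepsilon_i\ge r$. The first sum is thus at most $2\max_r\sum_{j\in\Delta_r}a_j$. By negligibility this tends to zero as $m\to\infty$, uniformly in $J$. Hence (2) holds, and Theorem 2.2 is proved. $\square$

For the converse, put $\gamma(x)=x\log^2(e^2/x)$ and $\gamma(0)=0$. This function increases on $[0,1]$.

**Theorem 2.5.** *Suppose a stationary sequence with marginal π satisfies the uniform CLT. Then $a_j\to0$. Moreover, with $n_j=\lfloor2^{j/4}\rfloor$, the sequence $(a_j)$ is negligible relative to each of $(\rho_{n_j})$ and $(\gamma(\alpha_{n_j}))$.*

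**Remark.** A lower bound on variances would not suffice here, because (2) controls only probabilities.

**Proof of Theorem 2.5.** If $k\in B_j$ and $n=2^{j-1}$, then $1/4<n\pi(k)\le1/2$. Counts are integers, so $|S_n(k)|\ge1/4$ surely. Hence $n^{-1/2}\sum_{k\in B_j}F(k)|S_n(k)|\ge a_j/4$, and (2) gives $a_j\to0$.

For the remaining assertions we follow this unavoidable fluctuation to larger $n$. Call a variable *concentrated* if some interval of length $0.01$ carries probability at least $0.9$.

Let $\mathcal G$ consist of the functions $g$ with $0<g'\le1$ for which $\log g'$ is 1-Lipschitz. For bounded $W$ define a restricted Fisher information by
$$\Phi(W)=\sup_{g\in\mathcal G}E[g'(W)-g(W)^2]=\sup_{g\in\mathcal G}\,[Eg'(W)-\operatorname{Var}g(W)]\in[0,1].$$

**Lemma 2.6.** (i) *There is an absolute $\tau>0$ such that $\Phi(W)>1-\tau$ implies that $W$ is concentrated.*

(ii) $1-\Phi(W)\le2E\min(1,|W|)$.

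(iii) *Let $U,V,R$ be bounded. Suppose $U$ and $V$ have the same law and $\alpha(\sigma(U),\sigma(V))\le\alpha\le1$. Then $W=(U+V)/\sqrt2+R$ satisfies*
$$\Phi(W)\le\Phi(U)+C\gamma(\alpha)+C(E|R|)^{1/2}.$$

*Proof.* (i) For some $g\in\mathcal G$, with probability at least $1-2\tau-\sqrt\tau$ we have $g'(W)\ge1/2$ and $|g(W)|\le\tau^{1/4}$. Two points with these properties, at distance $d$, satisfy $(1-e^{-d})/2\le2\tau^{1/4}$. Take τ small.

(ii) Use $g(0)=0$ and $g'(x)=e^{-|x|}$.

(iii) We may assume $\alpha>0$. Let $V'$ be a copy of $V$ independent of $U$. We first show that
$$\sup_t|P(U+V\le t)-P(U+V'\le t)|\le C\alpha\log(e/\alpha),\tag{15}$$
using the dyadic decomposition of a triangle [14].

Let $H$ be the distribution function of $U$. Using independent randomization, write $U=H^{-1}(\xi)$ with ξ uniform. The event $U+V\le t$ becomes $\xi\le H(t-V)$. Compare the first $m$ binary digits of these two numbers.

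For each $i\le m$, the event that they first differ at digit $i$, with ξ smaller, is a union of sets $A_l\cap A_l'$. The $A_l$ are disjoint and determined by ξ, and the $A'_l$ are disjoint and determined by $V$. The event that all $m$ digits agree has the same form. For any such union, independent random signs $\kappa_l$ give
$$\Big|\sum_l\operatorname{Cov}(1_{A_l},1_{A_l'})\Big|=\Big|E_\kappa\operatorname{Cov}\Big(\sum_l\kappa_l1_{A_l},\sum_l\kappa_l1_{A_l'}\Big)\Big|\le4\alpha.$$
Under independence, all $m$ digits agree with probability $2^{-m}$. So the left side of (15) is at most $4\alpha(m+1)+2^{-m}$. Optimizing over $m$ proves (15).

Set $\delta=\alpha\log(e/\alpha)+E|R|$. The assertion is trivial for $\delta>1$, so assume $\delta\le1$. Fix $g\in\mathcal G$. For $M\ge1$, let χ be odd with $\chi'(y)=\exp(-(|y|-M)^+/3)$, and put $\tilde g=\chi\circ g$. Then $|\tilde g|\le M+3$, and $\log\tilde g'$ is $4/3$-Lipschitz. With $s=(|g|-M)^+$,
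$$(g'-g^2)-(\tilde g'-\tilde g^2)\le1-e^{-s/3}-2M(s-3+3e^{-s/3}).$$
The right side is concave in $s$, vanishes at 0, and is at most $s/3-2Ms^2/9$ on $[0,3]$. It is therefore at most $1/(8M)$ everywhere, and at most $-1/M$ for $s\ge3/M$. The expected loss from replacing $g$ by $\tilde g$ is thus at most
$$M^{-1}\big[\tfrac18P(|g(W)|>M)-P(|g(W)|>M+3/M)\big].$$

Put $M_0=1$ and $M_{r+1}=M_r+3/M_r$, so that $M_r^2\le1+15r$. If the bracket is positive at $M_0,\dots,M_{r-1}$, then $P(|g(W)|>M_r)\le8^{-r}$. Hence some $M$ with $M^2\le C\log(e/\delta)$ gives a loss of at most δ.

The function $h=\tilde g'-\tilde g^2$ has total variation at most $CM^2$ and Lipschitz constant at most $CM$. With $W'=(U+V')/\sqrt2$, (15) gives
$$Eh(W)\le Eh(W')+CM^2\delta.$$
Finally, put $g_1(x)=\sqrt2\,E\tilde g((x+V')/\sqrt2)$. It belongs to $\mathcal G$ because $4/3<\sqrt2$. We have $Eg_1'(U)=E\tilde g'(W')$. Projection onto functions of $U$ and functions of $V'$ gives $\operatorname{Var}\tilde g(W')\ge\operatorname{Var}g_1(U)$. Thus $Eh(W')\le\Phi(U)$.

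We have shown $\Phi(W)\le\Phi(U)+C\delta\log(e/\delta)$, which implies (iii). $\square$

Let $(\eta_j)$ be either of the two sequences in the theorem.

**Lemma 2.7.** *There are absolute constants $j_0$ and $c_0,c>0$ with the following property. If $k\in B_j$, $j_0\le j\le J$ and $\sum_{i=j}^J\eta_i\le c_0$, then*
$$E\min\Big(1,\frac{|S_{2^J}(k)|}{(2^J\pi(k))^{1/2}}\Big)\ge c.$$

*Proof.* Put $W_i=S_{2^i}(k)/(2^i\pi(k))^{1/2}$. Shifting the second half of the sum by $n_{i+2}$ gives
$$W_{i+1}=(U_i+V_i)/\sqrt2+R_i,\qquad\|R_i\|_2\le2^{1-i/4}.\tag{16}$$
Here $U_i$ and $V_i$ have the law of $W_i$ and are separated by at least $n_{i+2}$ time steps. By monotonicity, $\sum_{i=j-2}^{J-1}\eta_{i+2}\le2c_0$.

Call $i$ *low* if $P(W_i\le-1/3)\ge1/2$. The index $j-2$ is low, since $1/8<2^{j-2}\pi(k)\le1/4$ and so $k$ is unvisited with probability at least $3/4$. If $i$ is low and $W_i$ is concentrated, then $P(W_i\le-0.32)\ge0.9$. By (16),
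$$P(W_{i+1}\le-1/3)\ge0.8-P(|R_i|>0.1),$$
so $i+1$ is low when $j_0$ is large. If $J$ is low, we are done. Otherwise $W_l$ is not concentrated for some $l\in[j-2,J-1]$.

Suppose first that $\eta_i=\gamma(\alpha_{n_i})$. Lemma 2.6(i) and (iii) give
$$\Phi(W_J)\le1-\tau+Cc_0+C2^{-j/8}\le1-\tau/2.$$
Part (ii) of that lemma finishes this case.

Suppose now that $\eta_i=\rho_{n_i}$. Let $d(W)=(1-|Ee^{\mathrm iW}|^2)^{1/2}$, the standard deviation of $e^{\mathrm iW}$. Then $d(W+R)\ge d(W)-\|R\|_2$. If $U,V$ have the same law and maximal correlation at most $r$, then $|Ee^{\mathrm i(U+V)}|\le1-(1-r)d(U)^2$. Consequently
$$d(U+V)^2\ge2z-z^2\quad\text{whenever }0\le z\le(1-r)d(U)^2.\tag{17}$$

An independent copy $W_l'$ satisfies $P(|W_l-W_l'|>0.005)\ge0.1$. Average $d(tW_l)^2=E[1-\cos t(W_l-W_l')]$ over $0\le t\le2^{-(J-l)/2}$. We find an $s\in[0,1]$ such that the numbers
$$d_i=2^{(J-i)/2}\,d\big(s2^{-(J-i)/2}W_i\big)$$
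satisfy $d_l\ge c_1$, for an absolute $c_1\in(0,1]$. By (16) and (17),
$$d_{i+1}\ge\min(d_i,c_1)-c_1\big(\eta_{i+2}+2^{-(J-i)-1}\big)-\|R_i\|_2\qquad(l\le i<J).$$
Hence $d_J\ge c_1(1/2-2c_0)-C2^{-j/4}\ge c_1/4$. Since $d_J^2\le4E\min(1,|W_J|)$, the lemma follows. $\square$

Let $\Delta=[m,J]$ with $m\ge j_0$ and $\sum_\Delta\eta_j\le c_0$. Put $n=2^J$, $a=\sum_\Delta a_j$ and
$$Y=\sum_{j\in\Delta}\sum_{k\in B_j}F(k)\min\big(\pi(k)^{1/2},\,n^{-1/2}|S_n(k)|\big).$$
Then $0\le Y\le a$, and $EY\ge ca$ by Lemma 2.7. So $P(Y\ge ca/2)\ge c/2$. Condition (2) forces $a\to0$ as $m\to\infty$, uniformly over such Δ.

An interval on which $\sum\eta_j$ is bounded splits into boundedly many intervals of this kind and singletons. Since $a_j\to0$, Theorem 2.5 is proved. $\square$

Combining the two theorems gives the characterization.

**Theorem 2.8.** *Let $F\ge1$ and $\pi(F)<\infty$. All sequences below are strictly stationary with marginal π.*

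(a) *Some sequence satisfies the uniform CLT if and only if $a_j\to0$. In that case it can be chosen ρ-mixing, with $\operatorname{Var}G(f)>0$ for all bounded nonconstant $f\in\mathcal F$.*

(b) *Let $0<\theta<1$. Some sequence with $\rho_n=O((\log n)^{-\theta})$ satisfies the uniform CLT if and only if*
$$\sum_{j\le i\le j+j^\theta}a_i\to0.$$

(c) *Some sequence with $\sum\rho_n/n<\infty$ or $\sum\gamma(\alpha_n)/n<\infty$ satisfies the uniform CLT if and only if* (1) *holds. In that case the independent sequence does.*

**Proof of Theorem 2.8.** Necessity follows from Theorem 2.5 in each part. In (b), $\rho_{n_i}=O(i^{-\theta})$ has bounded sums over $[j,j+j^\theta]$. In (c), condensation gives $\sum\eta_j<\infty$, so negligibility is the Cauchy criterion for $\sum a_j$.

For sufficiency in (a), apply Theorem 2.2 with $\varepsilon_j=\max(j^{-1/2},\sup_{i\ge j}a_i^{1/2})$, for which $a_j=o(\varepsilon_j)$. In (b), take $\varepsilon_j=j^{-\theta}$. An interval with bounded $\sum\varepsilon_j$ is covered by boundedly many windows $[j,j+j^\theta]$ starting inside it, so $(a_j)$ is negligible. In (c), independent observations satisfy $E|S_n(k)|\le(n\pi(k))^{1/2}$, so (1) implies (2). $\square$

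## 3 Comparison with Markov chain and mixing results

Consider a regenerative process whose cycle length has mean μ and finite variance. Let $V_k$ count the visits to $k$ in one cycle. Tsai [18] shows that the uniform CLT requires $\sum_kF(k)(EV_k^2)^{1/2}<\infty$. He also shows that, for an irreducible positive recurrent Markov chain, the uniform CLT itself forces the cycle length to have finite variance. Since $V_k$ is an integer, $EV_k^2\ge EV_k=\mu\pi(k)$. So none of these processes satisfies the uniform CLT when (1) fails.

Theorem 2.8(c) reaches this conclusion without any regenerative structure. It applies whenever $\alpha_n=O((\log n)^{-\theta})$ for some $\theta>1$. In particular, it covers the summable absolute regularity coefficients assumed in [6]. The next examples show what becomes possible at slower rates.

**Example 3.1.** Let $F\equiv1$ and $\pi(k)\propto k^{-2}(\log(k+1))^{-2s}$, where $s\ge0$. Then $|B_j|\asymp2^{j/2}j^{-s}$ and $a_j\asymp j^{-s}$ for large $j$.

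(i) If $s>1$, the independent sequence satisfies the uniform CLT. If $s=0$, no stationary sequence does.

(ii) If $0<s\le1$, no irreducible Markov chain satisfies it, but some ρ-mixing sequence does.

(iii) For $0<s\le1$ and $\theta>0$, the rate $\rho_n=O((\log n)^{-\theta})$ is attainable exactly when $\theta<s$. Sufficiency is Theorem 2.8(b). Necessity follows from Theorem 2.5 on the intervals $[j,j+j^s]$.

(iv) For $0<s\le1$, the rate $\alpha_n=O((\log n)^{-\theta})$ is attainable for $\theta<s$. The same intervals show that it is unattainable for $\theta>s$. Thus $s$ is also the critical exponent for strong mixing.

**Example 3.2.** Let $\pi(k)=2^{-k}$ and $F(k)=(2^k/k)^{1/2}$. Then $a_j=j^{-1/2}$ for $j\ge1$, so some ρ-mixing sequence satisfies the uniform CLT over $\mathcal F$. Yet $\pi(F^2)=\infty$. For independent observations, the CLT with norming $\sqrt n$ fails even for the single function $F$.

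Three questions are not settled here. We have no sufficient condition matching Theorem 2.5 at the rate $\rho_n=O(1/\log n)$. We have not removed the logarithmic factor in $\gamma(\alpha_n)$. Finally, we have not characterized the marginals attainable by absolutely regular sequences with no prescribed rate.

## References

[1] S. Aida and I. Shigekawa, Logarithmic Sobolev inequalities and spectral gaps: perturbation theory, *J. Funct. Anal.* 126 (1994).

[2] R. C. Bradley, The central limit question under ρ-mixing, *Rocky Mountain J. Math.* 17 (1987).

[3] R. C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, *Probab. Surveys* 2 (2005).

[4] P. Csáki and J. Fischer, On the general notion of maximal correlation, *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 8 (1963).

[5] J. Dedecker and F. Merlevède, Behavior of the Wasserstein distance between the empirical and the marginal distributions of stationary α-dependent sequences, *Bernoulli* 23 (2017).

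[6] P. Doukhan, P. Massart and E. Rio, Invariance principles for absolutely regular empirical processes, *Ann. Inst. H. Poincaré Probab. Statist.* 31 (1995).

[7] R. M. Dudley, *Uniform Central Limit Theorems*, Cambridge University Press, 1999.

[8] S. B. Fotopoulos, A note on the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions with stationary random variables, *Yokohama Math. J.* 40 (1992).

[9] H. Helson and G. Szegő, A problem in prediction theory, *Ann. Mat. Pura Appl.* 51 (1960).

[10] J. R. M. Hosking, Fractional differencing, *Biometrika* 68 (1981).

[11] I. A. Ibragimov, Some limit theorems for stationary processes, *Theory Probab. Appl.* 7 (1962).

[12] I. A. Ibragimov, A note on the central limit theorem for dependent random variables, *Theory Probab. Appl.* 20 (1975).

[13] O. Johnson and A. Barron, Fisher information inequalities and the central limit theorem, *Probab. Theory Related Fields* 129 (2004).

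[14] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34 (1970).

[15] R. Lachièze-Rey, Hyperuniform random measures, transport and rigidity, arXiv:2510.18392.

[16] S. Levental, Uniform CLT for Markov chains with a countable state space, *Stochastic Process. Appl.* 34 (1990).

[17] R. Tijdeman, The chairman assignment problem, *Discrete Math.* 32 (1980).

[18] T.-H. Tsai, Uniform CLT for Markov chains with a countable state space, *Taiwanese J. Math.* 1 (1997).
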